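\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Lower semicontinuity of orthogonal tensor rank by a single projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract\ } Zeng proved that orthogonal rank is lower semicontinuous and deduced that best approximations of low orthogonal rank exist. We give a simpler proof of both facts. Approximating a tensor $\cA$ by a sum of $R$ orthogonal rank-one tensors is the same as projecting the list $(\cA,\ldots,\cA)$ onto a set defined by polynomial equations. Existence follows at once, and it implies semicontinuity. The same observation shows that the subproblems of Zeng's augmented Lagrangian method are solvable. We also shorten the proof that the iterates of this method approach orthogonality, and obtain a rate.}

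\vspace{0.5cm}
\noindent\textbf{Keywords\ } orthogonal rank, lower semicontinuity, best approximation, augmented Lagrangian method

\vspace{0.5cm}
\noindent\textbf{Mathematics Subject Classifications (2010)\ } 15A69, 41A50, 90C26

\section{Introduction}

A CP decomposition expresses a tensor $\cA\in\R^{I_1\times\cdots\times I_N}$ as a sum of rank-one terms. If the number of terms is limited to $R$, a closest such sum need not exist, since large terms can nearly cancel \cite{dSL}. This difficulty disappears for the orthogonal decompositions studied by Kolda \cite{Kolda}:
\begin{equation}\label{od}
\cA=\sum_{r=1}^R\cT_r,\qquad \rank(\cT_r)=1,\qquad \langle\cT_s,\cT_t\rangle=0\quad(s\neq t).
\end{equation}
The least $R$ for which (\ref{od}) holds is the orthogonal rank $\rank_\bot(\cA)$, with $\rank_\bot(0)=0$. The main theorem of Zeng \cite[Proposition 3.6]{Zeng} says that the tensors of orthogonal rank at most $R$ form a closed set. Consequently
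\begin{equation}\label{best}
\min_{\rank_\bot(\cB)\leq R}\|\cA-\cB\|
\end{equation}
has a solution for every $\cA$.

Earlier arguments split each term into a weight and unit factors, and then control the weights. Zeng bounds them along a convergent sequence of tensors and extracts a subsequence on which all weights and factors converge. Lim and Comon \cite[Theorem 4.3]{LC} bound them by a coercivity estimate under coherence constraints. Another route eliminates the weights and maximizes over orthonormal lists. Chen and Saad \cite{CS} take it for complete orthogonality. Uschmajew \cite{Usch} used a maximization formulation to establish, well before \cite{Zeng}, the existence of best orthogonal approximations even in infinite dimensions. The case of one orthonormal factor matrix is treated in \cite{Sor}, and a closedness result for basis-aligned two-orthogonal decompositions is given in \cite[Corollary 4.3]{Ribot}.

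In this paper, we leave the terms unsplit and regard their list as one point of a product space. On orthogonal lists, the squared error in (\ref{best}) differs by a constant from the squared distance to $(\cA,\ldots,\cA)$. So (\ref{best}) is a nearest-point problem for a set that is visibly closed, and the whole theorem follows. The identity behind this is elementary, and repeating a point along the diagonal of a product space is a familiar device in optimization \cite{Pierra}. To our knowledge, they have not been applied to (\ref{best}) before.

Section \ref{sec2} records two standard facts. Section \ref{sec3} proves the main theorem and revisits Zeng's result on subtensors. Section \ref{sec4} treats the augmented Lagrangian method, and Section \ref{sec5} concludes. No result of \cite{Zeng} is assumed.

\subsection*{Notation}

We write $E=\R^{I_1\times\cdots\times I_N}$, with the entrywise inner product and its norm. The space $E^R$ of lists $(\cT_1,\ldots,\cT_R)$ has squared norm $\sum_r\|\cT_r\|^2$. The set of outer products $\mat v^{(1)}\otimes\cdots\otimes\mat v^{(N)}$, zero included, is $C\subseteq E$. Sums over $s\neq t$ run over ordered pairs.

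\section{Preliminaries}\label{sec2}

\begin{lemma}\label{near}
A nonempty closed subset of a finite-dimensional Euclidean space contains a point nearest to any given point.
\end{lemma}
\begin{proof}
Intersect the set with a closed ball that is centered at the given point and meets the set. The distance attains its minimum on this compact intersection.
\end{proof}

\begin{lemma}\label{segre}
The set $C$ is defined by polynomial equations, and hence is closed.
\end{lemma}
\begin{proof}
The entries of an outer product $\cT$ satisfy
$$
t_{j_1\cdots j_N}^{\,N-1}\,t_{i_1\cdots i_N}=\prod_{n=1}^N t_{j_1\cdots j_{n-1}\,i_n\,j_{n+1}\cdots j_N}
$$
for all indices. Conversely, if some $t_{j_1\cdots j_N}\neq0$, these equations display $\cT$ as a multiple of the outer product of its $N$ fibers through that entry.
\end{proof}

\section{Properties of orthogonal rank}\label{sec3}

Expanding the squares shows that, for any $\cA,\cT_1,\ldots,\cT_R\in E$,
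\begin{equation}\label{key}
\Big\|\cA-\sum_{r=1}^R\cT_r\Big\|^2
=\sum_{r=1}^R\|\cA-\cT_r\|^2-(R-1)\|\cA\|^2+\sum_{s\neq t}\langle\cT_s,\cT_t\rangle .
\end{equation}
The main theorem can be read off from this identity.

\begin{theorem}\label{main}
For every integer $R\geq1$, the set $S_R=\{\cB\in E:\rank_\bot(\cB)\leq R\}$ contains a best approximation to each $\cA\in E$, and $S_R$ is closed. Thus $\rank_\bot$ is lower semicontinuous.
\end{theorem}
\begin{proof}
The elements of $S_R$ are the sums of the lists in
$$
K=\{(\cT_1,\ldots,\cT_R)\in C^R:\ \langle\cT_s,\cT_t\rangle=0\text{ for }s\neq t\}.
$$
This set is nonempty and closed, so it contains a list nearest to $(\cA,\ldots,\cA)$. On $K$, the right side of (\ref{key}) is the squared distance to $(\cA,\ldots,\cA)$ minus a constant. The sum $\cB$ of that list is therefore a point of $S_R$ nearest to $\cA$. If $\cA$ lies in the closure of $S_R$, then $\|\cA-\cB\|=0$, so $\cA\in S_R$.
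\end{proof}

A real bound $R>0$ gives nothing new: round it down, and note that $S_0=\{0\}$.

The proof in \cite{Zeng} is already short, so we state exactly what is saved. It normalizes the terms, bounds the weights, extracts a subsequence and passes to the limit in the decomposition. It then needs Lemma \ref{near} as a second compactness argument to solve (\ref{best}). Here those four steps are replaced by (\ref{key}) and the equations of $K$, and Lemma \ref{near} is the only use of compactness. Allowing zero terms also removes a small extra step. An argument with unit terms must deal with lists of different lengths, because an orthonormal list of length $R$ does not exist when $R>\dim E$.

The stronger notions of orthogonality need no new argument.

\begin{corollary}
Fix a nonempty set $J\subseteq\{1,\ldots,N\}$. Theorem \ref{main} remains true for the sums of at most $R$ rank-one tensors whose mode-$n$ factors are pairwise orthogonal for every $n\in J$.
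\end{corollary}
\begin{proof}
Add to the equations of $K$ the conditions $\mat T_{s,(n)}^T\mat T_{t,(n)}=\mat 0$ for $s\neq t$ and $n\in J$, where $\mat T_{r,(n)}$ is the mode-$n$ unfolding of $\cT_r$. For nonzero terms, these say that the mode-$n$ factors are orthogonal. The proof is otherwise unchanged.
\end{proof}

The other rank property highlighted in \cite{Zeng} is that passing to a subtensor can increase orthogonal rank \cite[Proposition 3.3]{Zeng}. We include it for completeness, with Zeng's construction. In place of the Kruskal-type theorem used there, the classical uniqueness argument for independent factors suffices (cf.\ \cite{Harshman}). The hypothesis $N\geq3$ is implicit in \cite{Zeng}; for matrices, orthogonal rank equals rank.

\begin{proposition}
Let $N\geq3$, and let each $\mat V^{(n)}=[\mat v_1^{(n)}\cdots\mat v_R^{(n)}]$ have rank $R$. If the terms of $\cA=\sum_r\otimes_{n=1}^N\mat v_r^{(n)}$ are not pairwise orthogonal, then $\cA$ is a subtensor of some $\cB$ with $\rank_\bot(\cB)\leq R<\rank_\bot(\cA)$.
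\end{proposition}
\begin{proof}
Put $\mathcal Y_r=\otimes_{n\geq2}\mat v_r^{(n)}$. The first unfolding of $\sum_r\alpha_r\mathcal Y_r$ is $\mat V^{(2)}\mathrm{diag}(\bm\alpha)\mat W^T$, where the columns $\mathrm{vec}(\otimes_{n\geq3}\mat v_r^{(n)})$ of $\mat W$ are independent. Its rank is the number of nonzero $\alpha_r$. Hence the $\mathcal Y_r$ are independent, and each rank-one tensor in their span $Y$ is a multiple of one of them.

Since $\mat V^{(1)}$ has rank $R$, the slices of $\cA$ obtained by fixing the first index span $Y$. Suppose $\cA=\sum_{r=1}^R\mat w_r\otimes\mathcal Z_r$ with $\rank(\mathcal Z_r)\leq1$. The span of the $\mathcal Z_r$ contains $Y$, so they form a basis of $Y$. After reordering and rescaling, $\mathcal Z_r=\mathcal Y_r$, and then $\mat w_r=\mat v_r^{(1)}$. These terms are not pairwise orthogonal, so $\rank_\bot(\cA)>R$.

For large $\tau$, write $\tau\mat I-\mat V^{(1)T}\mat V^{(1)}=\mat M^T\mat M$. Appending the rows of $\mat M$ to $\mat V^{(1)}$ makes its columns orthogonal, and the enlarged factor matrix defines $\cB$.
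\end{proof}

\section{Algorithms for low orthogonal rank approximation}\label{sec4}

The method OD-ALM of \cite{Zeng} attacks (\ref{best}) by repeatedly minimizing
\begin{equation}\label{lag}
\mathscr L=\frac12\Big\|\cA-\sum_{r=1}^R\cT_r\Big\|^2+\sum_{s\neq t}\Big(\frac{\lambda_{st}}2\,g_{st}+\frac{c_{st}}4\,g_{st}^2\Big),
\qquad g_{st}=\langle\cT_s,\cT_t\rangle,
\end{equation}
over the factors of $\cT_r=\otimes_n\mat v_r^{(n)}$. Since $\mathscr L$ depends only on the terms, this is a minimization over $C^R$. Its solvability is \cite[Proposition 4.1]{Zeng}, where it is proved by balancing the factors and estimating level sets. By (\ref{key}), it is one more nearest-point problem.

\begin{proposition}\label{sub}
For any real $\lambda_{st}$ and any $c_{st}>0$, the function $\mathscr L$ attains its minimum.
\end{proposition}
\begin{proof}
Substituting (\ref{key}) and completing squares gives
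$$
2\mathscr L=\sum_{r=1}^R\|\cT_r-\cA\|^2+\sum_{s\neq t}\Big(\sqrt{\frac{c_{st}}2}\,g_{st}+\frac{1+\lambda_{st}}{\sqrt{2c_{st}}}\Big)^2+\text{const}.
$$
Up to the constant, this is the squared distance from a fixed point to a point on the graph of the map $(\cT_r)_r\mapsto(\sqrt{c_{st}/2}\,g_{st})_{s\neq t}$ over $C^R$. The graph is nonempty and closed, so Lemma \ref{near} applies.
\end{proof}

The iteration starts from a list $(\cT_{r,[0]})_r$ and $\lambda_{st,[0]}=0$. At step $k$ it sets
$$
c_{st,[k]}=\frac{\mu_{[k]}}{\|\cT_{s,[k]}\|^2\|\cT_{t,[k]}\|^2},\qquad \mu_{[k]}=10^k,
$$
takes a minimizer $(\cT_{r,[k+1]})_r$ of (\ref{lag}) with the parameters $\lambda_{st,[k]}$ and $c_{st,[k]}$, and updates
$$
\lambda_{st,[k+1]}=\lambda_{st,[k]}+c_{st,[k]}\,g_{st,[k+1]}.
$$
As in the analysis of \cite{Zeng}, the minimizers are global, and the terms are assumed nonzero so that the iteration is defined.

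The next result is \cite[Proposition 4.4]{Zeng} with an explicit rate. The recursion for the multipliers is the one used there, which Zeng adapts from \cite[Theorem 10.4.2]{SY}. We replace the second half of that proof by the triangle inequality.

\begin{proposition}
If $c_{st,[k+1]}\geq c_{st,[k]}$ for all $k$ and all $s\neq t$, then
$$
\frac{|\langle\cT_{s,[k+1]},\cT_{t,[k+1]}\rangle|}{\|\cT_{s,[k]}\|\,\|\cT_{t,[k]}\|}
\leq\|\cA\|\sqrt{\frac{8(k+1)}{\mu_{[k]}}}\longrightarrow0\qquad(s\neq t).
$$
\end{proposition}
\begin{proof}
Let $\mat x_k=(\lambda_{st,[k]}/\sqrt{c_{st,[k]}})_{s\neq t}$ and $\mat y_k=(\lambda_{st,[k+1]}/\sqrt{c_{st,[k]}})_{s\neq t}$. Comparing the minimizer with the zero list gives
$$
\|\mat y_k\|^2-\|\mat x_k\|^2=\sum_{s\neq t}\big(2\lambda_{st,[k]}\,g_{st,[k+1]}+c_{st,[k]}\,g_{st,[k+1]}^2\big)\leq4\min\mathscr L\leq2\|\cA\|^2 .
$$
Since $\mat x_0=\mat 0$ and $\|\mat x_{k+1}\|\leq\|\mat y_k\|$, both $\|\mat x_k\|^2$ and $\|\mat y_k\|^2$ are at most $2(k+1)\|\cA\|^2$. The quantity to be bounded is the absolute value of an entry of $(\mat y_k-\mat x_k)/\sqrt{\mu_{[k]}}$, so the triangle inequality finishes the proof.
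\end{proof}

If the ratios $\|\cT_{r,[k]}\|/\|\cT_{r,[k+1]}\|$ are also bounded, multiplying by them shows that the cosine of the angle between $\cT_{s,[k]}$ and $\cT_{t,[k]}$ is $O(\sqrt{k}\,10^{-k/2})$. This contains \cite[Corollary 4.5]{Zeng}.

\section{Conclusion}\label{sec5}

Identity (\ref{key}) turns low orthogonal rank approximation into the projection of $(\cA,\ldots,\cA)$ onto a closed set of lists. This one step yields the existence of best approximations and the lower semicontinuity of orthogonal rank. With the inner products kept as extra coordinates, it also yields the solvability of the augmented Lagrangian subproblems. The argument is finite-dimensional, like the theorem it proves, and does not replace \cite{Usch} in infinite dimensions.

\end{document}
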